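# Optimal universal bicriteria algorithms for online maximization of a submodular function minus a modular function

Claude

*Autonomous unpublished manuscript*

**Abstract**
Existing online algorithms for maximizing a monotone submodular function $f$ minus a modular function $c$ accept an element when its marginal value exceeds $x$ times its cost. With exact values, the best $x$ guarantees profit $(\sqrt{f(O)}-\sqrt{c(O)})^2$ against a profitable set $O$. This $x$ depends on elements that have not yet arrived. In this paper, we determine the price of not knowing it. We design one randomized online algorithm that earns a quarter of this amount against every $O$, and we prove that the constant $\frac14$ is optimal, even with unlimited computation. The algorithm also works under $\varepsilon$-multiplicative noise. The optimal constant is $\frac12$ for coverage functions, and it is $0$ for deterministic algorithms and for random choices of $x$. Our construction also shows that randomization cannot improve the online $(\frac12,1)$-bicriteria ratio.

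**Keywords** Submodular minus modular · Online algorithm · Bicriteria algorithm · Multiplicative noise · Coverage function

## 1 Introduction

Let $G$ be a ground set of $n$ elements, and write $f_A(e)=f(A\cup\{e\})-f(A)$. A function $f:2^G\to\mathbb R$ is *submodular* if $f_A(e)\ge f_B(e)$ whenever $A\subseteq B$ and $e\notin B$. It is *monotone* if all these marginal values are non-negative, and *normalized* if $f(\emptyset)=0$. Throughout, $f$ has these three properties and $c$ is a non-negative modular function. We call $f(S)-c(S)$ the *profit* of $S$.

In the *online unconstrained problem*, an adversary fixes the instance and the arrival order in advance. Each element reveals its cost on arrival, and must be accepted or rejected irrevocably. The algorithm may query any subset of the elements seen so far. It is $(\alpha,\beta)$-*bicriteria approximate* if its output $S$ satisfies
$$\mathbb E[f(S)-c(S)]\ge\alpha f(S^*)-\beta c(S^*),$$
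where $S^*$ has maximum profit. Under $\varepsilon$-*multiplicative noise*, $0\le\varepsilon<1$, queries are answered by an arbitrary function $F$ with $(1-\varepsilon)f\le F\le(1+\varepsilon)f$.

Gong et al. (2023) accept $e$ when $F_S(e)>xc(e)$, and choose the scale $x$ to make $\beta=1$. Their guarantee is empty once $c(S^*)\ge f(S^*)/2$. Other scales suit other instances. For $F=f$ and $x>1$, the rule ensures $f(S)\ge xc(S)$ and $f(O)\le f(S)+xc(O)$ for every $O\subseteq G$. Its profit is therefore at least $(1-\frac1x)f(O)-(x-1)c(O)$. The best of these bounds is $D(f(O),c(O))$, where
$$D(a,b)=\sup_{x>1}\Big\{\Big(1-\frac1x\Big)a-(x-1)b\Big\}=\big((\sqrt a-\sqrt b)^+\big)^2\tag{1}$$
and $t^+=\max\{t,0\}$. Note that $D(a,b)\ge(a-b)^2/(4a)$ for $a>b$.

An offline algorithm can try many scales and keep the best result, but an online algorithm cannot. We therefore ask: *how much of the guarantee of every scale can one online algorithm obtain at the same time?* Call an algorithm $K$-*universal* if, with exact values,
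$$\mathbb E[f(S)-c(S)]\ge K\cdot D(f(O),c(O))\quad\text{for every instance and every }O\subseteq G.$$

**Our contribution** We determine the best possible $K$.

- We give a $\frac14$-universal algorithm. It is thus $(\frac{\beta}{1+4\beta},\beta)$-bicriteria approximate for all $\beta>0$ simultaneously. Under noise, the first coefficient is multiplied by $\frac{1-\varepsilon}{1+\varepsilon+9\varepsilon n}$ (Theorem 1). Polynomially many queries suffice up to a small additive loss (Theorem 2).
- For each fixed $\beta$, no randomized online algorithm beats $(\frac{\beta}{1+\beta},\beta)$ (Theorem 3). So $D$ is the envelope of the optimal online bicriteria guarantees.
- No algorithm is $K$-universal for $K>\frac14$ (Theorem 4). Neither a deterministic algorithm nor a random choice of $x$ achieves any $K>0$ (Proposition 1).
- For coverage functions, the optimal constant is $\frac12$ (Theorem 5).

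## 2 Related work

**The offline problem** Sviridenko et al. (2017), Feldman (2021) and Harshaw et al. (2019) obtained the ratio $(1-e^{-1},1)$, up to small errors. Feige et al. (2013) and Jin et al. (2021) proved greedy guarantees that adapt to the value-to-cost ratio of the optimum. Deng et al. (2024) showed that distorted greedy attains $(1-e^{-\beta},\beta+o(1))$ for all $\beta\in[0,1]$ at once. In the streaming model, Kazemi et al. (2021) handled the unknown ratio by running several copies of their algorithm, which irrevocable decisions do not allow.

**The online problem** Nikolakaki et al. (2021) introduced the rule with $x=2$ and proved the ratio $(\frac12,1)$. Wang et al. (2021) gave a parameterized version, and Gong et al. (2023) treated noise. Each of these algorithms fixes one trade-off in advance. Deng et al. (2024) record as open whether $(\alpha,1)$ with $\alpha>\frac12$ is possible online. Theorem 3 answers this negatively when queries are limited to arrived elements.

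**Techniques** Sampling with probabilities $1-\exp(-y_e)$ was used by Dughmi et al. (2011), and in an online setting by Chan et al. (2017). Averaging marginal values over several sampling rates goes back to the potential of Filmus and Ward (2014). Our price is instead a minimum over a nested family of such averages. Hiding one useful element in each round is an idea used by Feldman et al. (2020); see also the online hardness result of Kapralov et al. (2013). Stopping a sequence of improving offers at a random time comes from one-way trading (El-Yaniv et al. 2001). The noise model is that of Horel and Singer (2016).

## 3 The universal bicriteria algorithm under noise

In this section, we consider the online problem $\max_{S\subseteq G}f(S)-c(S)$ with access to $F$ only.

For $y\in[0,\infty]^G$, let $R(y)$ contain each $e$ independently with probability $1-\exp(-y_e)$. We use the convention $s\cdot\infty=\infty$ for $s\ge0$. The algorithm outputs $R(y)$, but it evaluates each new element against the larger sets $R(sy)$, $s\ge1$.

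For $\omega\in(0,1]$, let $X_\omega$ be a random variable with mass $1-\omega$ at $1$, mass $\omega-\omega^2$ at $1/\omega$, and density $2s^{-3}$ on $(1/\omega,\infty)$. Let $X_0=1$. Thus $\Pr[X_\omega>s]$ equals $\omega$ for $1\le s<1/\omega$, and $s^{-2}$ for $s\ge1/\omega$. Integration gives $\mathbb EX_\omega\le2$ and
$$\mathbb E\min\{vX_\omega,1\}=v+(1-v)\min\{\omega,v\}\qquad(0<v\le1),\tag{2}$$
$$\mathbb E(v-1/X_\omega)^+=\omega^3/3+\omega(v-\omega)\qquad(\omega\le v\le1).\tag{3}$$

When $e$ arrives and the current vector is $y$, its *price* at intensity $z\ge0$ is
$$\Psi_e(z)=\min_{\omega\in[0,1]}\mathbb E\big[\exp(-zX_\omega)\,F_{R(X_\omega y)}(e)\big].$$
The expectation is continuous in $\omega$, so the minimum exists. Put $B=(1+\varepsilon)f(G)$. Then $\Psi_e$ is $2B$-Lipschitz and $|\Psi_e(z)|\le B\exp(-z)$.

---
**Algorithm 1** The universal online bicriteria algorithm for $f-c$ under noise

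**Input:** Online ground set $G$, noisy function $F$, modular function $c$, and $\kappa=1+\varepsilon+9\varepsilon n$
**Output:** Set $S$

1. Set $S:=\emptyset$ and $y:=0$
2. **for** each arriving element $e$ **do**
3. $\quad y_e:=\inf\{z\ge0:\Psi_e(z)\le\kappa c(e)\}$
4. $\quad$ add $e$ to $S$ independently with probability $1-\exp(-y_e)$
5. **end for**
6. **return** $S$
---

The value $y_e=\infty$ can occur only if $c(e)=0$. Without noise, $\kappa=1$ and the algorithm has no parameters.

From now on, $y$ is the final vector and $\Pi=\mathbb E[f(S)-c(S)]$. Define
$$h_A(s)=\mathbb Ef(R(sy)\cup A),\qquad g=h_\emptyset,\qquad m_e(s)=\mathbb Ef_{R(sy)}(e).$$
In particular, $\mathbb Ef(S)=g(1)$. We analyze the algorithm through four lemmas.

**Lemma 1** *Each $h_A$ is non-decreasing and concave on $[0,\infty)$. On $[1,\infty)$, it is a non-negative mixture of the functions $\phi_v(s)=\min\{vs,1\}$, $0<v\le1$. Moreover, $\mathbb Eh_A(X_\omega)$ is non-decreasing in $\omega$.*

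*Proof* We have $h_A'(s)=\sum_{e:\,y_e<\infty}y_e\,\mathbb Ef_{R(sy)\cup A}(e)$. This is non-negative and tends to $0$, and it is non-increasing by submodularity. Hence
$$h_A(s)=h_A(0)+\int_0^\infty\min\{s,b\}\,(-h_A''(b))\,db.$$
On $[1,\infty)$, the constant term and the terms with $b\le1$ are multiples of $\phi_1$. For $b>1$, we have $\min\{s,b\}=b\phi_{1/b}(s)$. The last claim now follows from (2). □

Concavity and $g(0)\ge0$ give $g(s)\le sg(1)$ for $s\ge1$. Therefore
$$Q_\omega:=g(1)-\mathbb E[g(X_\omega)/X_\omega]\ge0.$$
Because the price is a minimum, every $Q_\omega$ gives a lower bound on the profit.

**Lemma 2** *For every $\omega\in[0,1]$, we have $\kappa\Pi\ge(1+\varepsilon)Q_\omega+9\varepsilon n\,g(1)$.*

*Proof* Let $y^-$ and $y^+$ be the vectors just before and just after $e$ is processed. For $s\ge1$,
$$\mathbb EF(R(sy^+))-\mathbb EF(R(sy^-))=(1-\exp(-sy_e))\,\mathbb EF_{R(sy^-)}(e).$$
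Also $\Psi_e(z)>\kappa c(e)$ for $z<y_e$, and $\Pr[e\in S]\le y_e$. Thus
$$\kappa c(e)\Pr[e\in S]\le\int_0^{y_e}\Psi_e(z)\,dz\le\mathbb E\,\frac{F(R(X_\omega y^+))-F(R(X_\omega y^-))}{X_\omega}.$$
The sum over $e$ telescopes. Since $F(\emptyset)=0$ and $F\le(1+\varepsilon)f$, we get $\kappa\,\mathbb Ec(S)\le(1+\varepsilon)(g(1)-Q_\omega)$. Subtracting this from $\kappa g(1)$ proves the lemma. □

Next, we bound the cost of a comparison set. Its elements may attain their prices at different values of $\omega$, and we handle this by sorting them. For $\omega\in(0,1)$, let
$$L_\omega=(1-\omega)\big(g(1)-\omega g(1/\omega)\big)+\mathbb Eg(X_1)-\mathbb Eg(X_\omega).$$

**Lemma 3** *For every $O\subseteq G$ and $\omega\in(0,1)$,*
$$\kappa c(O)\ge(1-\varepsilon)\big((1-\omega)^2f(O)-L_\omega\big)-4\varepsilon n\,g(1).$$

*Proof* Let $e\in O$ have $y_e<\infty$, and let $\omega_e$ attain the minimum in $\Psi_e(y_e)\le\kappa c(e)$. For every set $R$,
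$$F_R(e)\ge(1-\varepsilon)f_R(e)-2\varepsilon f(R).$$
With $y^\pm$ as above, submodularity gives
$$\exp(-sy_e)\,\mathbb Ef_{R(sy^-)}(e)=\mathbb Ef_{R(sy^+)}(e)\ge m_e(s).$$
Moreover, $\mathbb Ef(R(X_{\omega_e}y^-))\le\mathbb Eg(X_{\omega_e})\le2g(1)$. Together these yield
$$\kappa c(e)\ge(1-\varepsilon)\,\mathbb Em_e(X_{\omega_e})-4\varepsilon g(1).\tag{4}$$
If $y_e=\infty$, then $m_e=0$ and (4) holds with any $\omega_e$.

Order $O=\{o_1,\dots,o_k\}$ so that the corresponding parameters satisfy $\omega_1\ge\dots\ge\omega_k$. Write $h_i=h_{\{o_1,\dots,o_i\}}$ and $h_0=g$. Then $m_{o_i}\ge h_i-h_{i-1}\ge0$. Let $l$ be the number of indices with $\omega_i\ge\omega$. Lemma 1 gives $\mathbb Eh_i(X_{\omega_i})\ge\mathbb Eh_i(X_{\omega_{i+1}})$, so telescoping yields
$$\begin{aligned}\sum_{i\le l}\mathbb Em_{o_i}(X_{\omega_i})&\ge\mathbb Eh_l(X_\omega)-\mathbb Eg(X_1)\\&\ge(1-\omega)(h_l(1)-g(1))+\mathbb Eg(X_\omega)-\mathbb Eg(X_1).\end{aligned}$$
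The second step uses $h_l\ge g$ and $\Pr[X_\omega=1]=1-\omega$. By Lemma 1, the bound also holds when $l=0$.

For $i>l$, we have $\Pr[X_{\omega_i}=1]\ge1-\omega$, and hence $\mathbb Em_{o_i}(X_{\omega_i})\ge(1-\omega)(h_i(1)-h_{i-1}(1))$. Adding all terms,
$$\sum_{i\le k}\mathbb Em_{o_i}(X_{\omega_i})\ge(1-\omega)(h_O(1)-g(1))+\mathbb Eg(X_\omega)-\mathbb Eg(X_1).$$
By concavity,
$$h_O(1)\ge(1-\omega)h_O(0)+\omega h_O(1/\omega)\ge(1-\omega)f(O)+\omega g(1/\omega).$$
So the sum is at least $(1-\omega)^2f(O)-L_\omega$. Summing (4) over $O$ finishes the proof. □

It remains to compare the loss $L_\omega$ with $Q_\omega$.

**Lemma 4** *We have $L_\omega\le\Lambda Q_\omega$ in each of the following cases:*

(a) $\omega\in(0,1)$ *and* $\Lambda=\dfrac{4(1-\omega)^2}{\omega(2-\omega)}$;

(b) $\omega=\frac23$ *and* $\Lambda=\frac49$.

*Proof* Both sides are linear in $g$ and depend only on its values on $[1,\infty)$. By Lemma 1, it suffices to take $g=\phi_v$. If $v\le\omega$, then (2) gives $L_\omega=0$, while $Q_\omega\ge0$. If $v=\omega+t$ with $t>0$, then (2) and (3) give
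$$L_\omega=2(1-\omega)t-t^2,\qquad Q_\omega=\omega^3/3+\omega t.$$
Thus $\Lambda Q_\omega-L_\omega=t^2-2(1-\omega-\Lambda\omega/2)t+\Lambda\omega^3/3$. This is non-negative provided that
$$(1-\omega-\Lambda\omega/2)^2\le\Lambda\omega^3/3.$$
In case (a), the condition reads
$$\frac{\omega^2(1-\omega)^2}{(2-\omega)^2}\le\frac{4\omega^2(1-\omega)^2}{3(2-\omega)},$$
which holds since $3\le4(2-\omega)$. In case (b), it reads $\frac{25}{729}\le\frac{32}{729}$. □

These lemmas give the main guarantee.

**Theorem 1** *Let $\rho=\frac{1-\varepsilon}{1+\varepsilon+9\varepsilon n}$. For every $O\subseteq G$, the output of Algorithm 1 satisfies*
$$\mathbb E[f(S)-c(S)]\ge\frac14\Big(\big(\sqrt{\rho f(O)}-\sqrt{c(O)}\big)^+\Big)^2.$$
*In particular, the algorithm is $(\frac{\rho\beta}{1+4\beta},\beta)$-bicriteria approximate for all $\beta>0$. For $\varepsilon=0$, it is $\frac14$-universal.*

*Proof* Take a pair $(\omega,\Lambda)$ from Lemma 4 with $\Lambda\ge\frac49$. By Lemmas 4 and 2,
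$$(1-\varepsilon)L_\omega+4\varepsilon n\,g(1)\le\Lambda\big((1+\varepsilon)Q_\omega+9\varepsilon n\,g(1)\big)\le\Lambda\kappa\Pi.$$
Lemma 3 then gives
$$\Lambda\Pi\ge(1-\omega)^2\rho f(O)-c(O).\tag{5}$$
For $1<x\le10$, use case (a) with $(1-\omega)^2=1/x$. Then $\Lambda=4/(x-1)\ge\frac49$, and (5) becomes
$$4\Pi\ge\Big(1-\frac1x\Big)\rho f(O)-(x-1)c(O).\tag{6}$$
For $x>10$, case (b) gives $4\Pi\ge\rho f(O)-9c(O)$, which also implies (6). The first claim follows from (1). The second follows by setting $x=1+4\beta$. □

For example, suppose that $\varepsilon=0$ and $c(S^*)=(1-\gamma)f(S^*)$. Then the algorithm earns at least $\gamma/16$ times the optimal profit, without knowing $\gamma$.

Computing the prices exactly may take exponentially many queries. Sampling avoids this.

**Theorem 2** *For every $\delta\in(0,1)$, the bound of Theorem 1 can be achieved up to an additive loss $\delta f(G)$ with $\mathrm{poly}(n,1/\delta)$ queries to $F$.*

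*Proof* Let $N\ge n$ be a multiple of $3$. Restrict the minimum in $\Psi_e$ to $\Omega=\{0,\frac1N,\dots,1\}$. Test $z=0,N^{-2},2N^{-2},\dots,N$ in turn, estimating each expectation from $N^5$ fresh samples. Let $y_e$ be the first $z$ at which the smallest estimate is at most $\kappa c(e)$. If there is none, let $y_e=N$.

Each sample lies in $[-B,B]$. By Hoeffding's inequality, all estimates are within $B/N^2$ of their means, except with probability $O(N^5\exp(-N/2))=O(1/N)$. An element with $y_e>0$ always has $c(e)\le B$, so the profit is always at least $-nB$. The exceptional event therefore loses $O(nB/N)$ in expectation.

Now fix samples for which all estimates are accurate. The acceptance coins are not used to compute $y$, so $S$ is still distributed as $R(y)$. The Lipschitz and decay bounds on $\Psi_e$ give
$$\Psi_e(z)\ge\kappa c(e)-3B/N^2\quad(0\le z<y_e),\qquad\Psi_e(y_e)\le\kappa c(e)+B/N.$$
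Since $y_e\le N$, Lemmas 2 and 3 hold for $\omega\in\Omega$ with additive errors $3nB/N$ and $nB/N$. As $\Lambda\ge\frac49$, inequality (6) holds with error $O(nB/N)$ whenever the corresponding $\omega$ is in $\Omega$. This includes case (b). It also includes $\omega=0$, $x=1$, directly by Lemma 2.

In case (a), rounding $\omega$ down to $\Omega$ lowers $x$, and it lowers $1-1/x=\omega(2-\omega)$ by at most $2/N$. The total loss is thus $O(nB/N)$, and $N=\Theta(n/\delta)$ suffices. □

## 4 The hardness of the online unconstrained problem

In this section, $F=f$, which is an admissible oracle for every $\varepsilon$. Algorithms may know $n$ and may use unlimited queries and computation. We first rule out two simpler approaches.

**Proposition 1** *For $K>0$, no deterministic algorithm is $K$-universal. Neither is the rule that draws $x\ge0$ from a distribution depending only on $n$, and accepts $e$ when $f_S(e)>xc(e)$.*

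*Proof* Let $0<\gamma<\min\{K,\frac12\}$. Take two elements with $f(S)=\min\{|S|,1\}$, where the first costs $1-\gamma$. A deterministic $K$-universal algorithm must accept the first, since the second might cost $1$. If the second costs $0$, the profit is $\gamma<K=K\cdot D(1,0)$.

For the second claim, let $a_1,a_2,b$ arrive in this order, with costs $\frac{\gamma}{1+\gamma^2}$, $\frac{\gamma}{1+2\gamma}$ and $1-\gamma$. Let $f(S)=1$ if $b\in S$, and $f(S)=\gamma$ for every other non-empty $S$. The rule earns at most $\gamma^3$ if $x<1+\gamma^2$, and at most $2\gamma^2$ if $1+\gamma^2\le x<1+2\gamma$. Otherwise it accepts nothing. As $\gamma\to0$, its expected profit is at most
$$\gamma^3+2\gamma^2\Pr[1<x<1+2\gamma]=o(\gamma^2),$$
whereas $D(f(\{b\}),c(b))\ge\gamma^2/4$. □

The *gain* of an accepted element $e$ is $f_S(e)-c(e)$, where $S$ is the set held when $e$ arrives. We may assume that **all gains are positive**. Indeed, simulate a given algorithm, and follow each of its acceptances only if the gain with respect to our own set is positive. Our set is a subset of the simulated one, so by submodularity we gain at least as much at every step.

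Our instances consist of *rounds* of $M$ elements each. One element of each round, chosen uniformly and independently, is its *key*. The costs and the arrival order do not depend on the keys.

**Lemma 5** *Suppose there are $T$ rounds and, for each $t$, the restriction of $f$ to the first $t$ rounds does not depend on the keys of rounds $t,\dots,T$. An algorithm that accepts at most $k$ elements per round accepts some key with probability at most $Tk/M$.*

*Proof* The set accepted in round $t$ is independent of the key of that round. It therefore contains the key with probability at most $k/M$. Sum over $t$. □

We now define the *staircase function*. The rounds have *heights* $P,P-1,\dots,1$ and arrive in this order. Let $r_p$ be the key of height $p$. Let $d_\ell(S)$ be the number of non-key elements of $S$ of height at least $\ell$. Put
$$f(S)=\sum_{\ell=1}^P\min\big\{\ell,\ \ell\cdot\mathbf 1[r_\ell\in S]+d_\ell(S)\big\}.\tag{7}$$
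Each term truncates a non-negative modular function, so $f$ is normalized, monotone and submodular. A key of height $p$ fills level $p$. Any other element of height $p$ adds one unit to each of the levels $1,\dots,p$. The next lemma shows that the two cannot be told apart on arrival.

**Lemma 6** *The function (7) satisfies the hypothesis of Lemma 5, and an algorithm with positive gains accepts at most $P$ elements per round. If $e$ has height $p$ and $S$ consists of earlier non-key elements, then $f_S(e)=(p-|S|)^+$.*

*Proof* Consider a set of elements of height at least $p$. Suppose it has $u$ non-key elements of height greater than $p$, and $a$ elements of height $p$. The levels above $p$ do not depend on these $a$ elements. If $r_p$ is absent, the remaining levels contribute $\sum_{\ell=1}^p\min\{\ell,u+a\}$. If $r_p$ is present, they contribute
$$p+\sum_{\ell=1}^{p-1}\min\{\ell,u+a-1\}=\sum_{\ell=1}^p\min\{\ell,u+a\}.$$
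So the value does not depend on the choice of $r_p,\dots,r_1$. One more element of height $p$ has marginal value $(p-u-a)^+$, which gives the other two claims. □

We take $M=P^4$. Then a key is accepted with probability at most $P^{-2}$. Since $f(G)\le P^2$, this event contributes at most $1$ to the expected sum of the gains.

**Theorem 3** *For $\beta>0$ and $\alpha>\frac{\beta}{1+\beta}$, no randomized online algorithm is $(\alpha,\beta)$-bicriteria approximate.*

*Proof* Fix an integer $1\le\theta\le P$, and let every element of height $p$ cost $(p-\theta)^+$. Suppose that no key is accepted. By Lemma 6, the element accepted when $|S|=u$ has gain at most $(\theta-u)^+$. Hence, for some choice of keys, the expected profit is at most $\theta(\theta+1)/2+1$.

To identify the optimum, write
$$c(S)=\sum_{\ell>\theta}\big((\ell-\theta)\mathbf 1[r_\ell\in S]+d_\ell(S)\big).$$
A level $\ell>\theta$ contributes $\theta-d_\ell(S)$ to the profit if $r_\ell\in S$, and at most $0$ otherwise. A level $\ell\le\theta$ contributes at most $\ell$. The set of all keys maximizes every one of these contributions. Thus every optimal set has
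$$f(S^*)=P(P+1)/2,\qquad c(S^*)=(P-\theta)(P-\theta+1)/2.$$
Let $P\to\infty$ with $\theta/P\to t=\frac\beta{1+\beta}$. An $(\alpha,\beta)$ guarantee requires $\alpha\le t^2+\beta(1-t)^2=\frac\beta{1+\beta}$. □

For universal algorithms, we divide the stream into $J$ consecutive *phases* with improving offers. Let $j(e)$ be the phase of $e$. Define
$$W=\sum_{e\in S}\frac{\mathrm{gain}(e)}{j(e)^2},\qquad H_J=\sum_{j=1}^J\frac1j,\qquad\chi(v)=\max_{1\le j\le J}\frac{(j-v)^+}{j^2}\quad(v\ge0).$$
The function $\chi$ is non-increasing, vanishes for $v\ge J$, and is at most $\min\{1,\frac1{4v}\}$. Hence
$$\int_0^\infty\chi(v)\,dv\le\sum_{u=0}^\infty\chi(u)\le1+\frac{H_J}4.\tag{8}$$

**Lemma 7** *Suppose each phase $j$ contains a set $O_j$ with $D(f(O_j),c(O_j))\ge\lambda j^2$. Then a $K$-universal algorithm with positive gains satisfies $\mathbb EW\ge2K\lambda(H_J-1)$.*

*Proof* Let $\Pi_j$ be the expected profit after phase $j$. Raising the cost of every later element above $f(G)$ leaves the first $j$ phases unchanged and prevents any further acceptance. Universality on this modified instance gives $\Pi_j\ge K\lambda j^2$.

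Put $w_j=j^{-2}-(j+1)^{-2}$ for $j<J$, and $w_J=J^{-2}$. Summation by parts gives
$$\mathbb EW=\sum_{j}w_j\Pi_j\ge K\lambda\sum_jw_jj^2=K\lambda\sum_{j=1}^J\frac{2j-1}{j^2}\ge2K\lambda(H_J-1).\qquad\square$$

Applying Lemma 7 to the staircase function gives the matching bound for Theorem 1.

**Theorem 4** *No randomized online algorithm is $K$-universal for $K>\frac14$.*

*Proof* Let $J\ge2$, and put $P_j=J^{J+2-j}$ for $1\le j\le J+1$. Use (7) with $P=P_1$, and delete the rounds of height at most $P_{J+1}=J$. Phase $j$ consists of the heights $P_{j+1}<p\le P_j$. An element of height $p$ in this phase costs $p-j$.

Let $O_j$ be the set of keys of phase $j$. Its value is $(P_j-P_{j+1})(P_j+P_{j+1}+1)/2$, and its profit is $j(P_j-P_{j+1})$. Therefore
$$D(f(O_j),c(O_j))\ge\frac{j^2(P_j-P_{j+1})}{2(P_j+P_{j+1}+1)}\ge\frac{J-1}{2(J+2)}\,j^2.$$

Suppose that no key is accepted. An element accepted in phase $j$ when $|S|=u$ has gain at most $(j-u)^+$, so it adds at most $\chi(u)$ to $W$. By (8) and the choice of $M$, the expectation of $W$ over the keys and the algorithm is at most $2+H_J/4$. Lemma 7 applies to every choice of keys, so
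$$K\,\frac{J-1}{J+2}\,(H_J-1)\le2+\frac{H_J}4.$$
Letting $J\to\infty$ gives $K\le\frac14$. □

## 5 The universal bicriteria algorithm for coverage functions

In this section, $F=f$ and $f(S)=\mu(\bigcup_{e\in S}A_e)$, where the $A_e$ are subsets of a finite measure space. The algorithm sees only values of $f$. For these functions, the single sampling rate $s=2$ suffices.

---
**Algorithm 2** The universal online bicriteria algorithm for coverage functions

Run Algorithm 1 with $\kappa=1$ and the price $\Psi_e(z)=\exp(-2z)\,\mathbb Ef_{R(2y)}(e)$.

---

**Lemma 8** *Algorithm 2 is $\frac12$-universal on coverage functions.*

*Proof* Repeat the proofs of Lemma 2 and of (4) with the constant $2$ in place of $X_\omega$. They give $\Pi\ge g(1)-g(2)/2$ and $c(e)\ge m_e(2)$.

For a point $\xi$, let $q(\xi)=\exp(-\sum_{e:\,\xi\in A_e}y_e)$. Then $g(s)=\int(1-q^s)\,d\mu$ for $s>0$, and $m_e(2)=\int_{A_e}q^2\,d\mu$. With $A=\bigcup_{e\in O}A_e$, we obtain
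$$2\Pi\ge\int(1-q)^2\,d\mu\ge\int_A(1-q)^2\,d\mu,\qquad c(O)\ge\int_Aq^2\,d\mu.$$
Apply the triangle inequality in $L^2(A,\mu)$ to $1=(1-q)+q$. It gives $\sqrt{f(O)}\le\sqrt{2\Pi}+\sqrt{c(O)}$. □

**Lemma 9** *No randomized online algorithm is $K$-universal on coverage functions for $K>\frac12$.*

*Proof* As in Section 4, assume that all gains are positive. Take $J$ phases, each with $T$ rounds of $M$ elements, and fix $0<\gamma\le\frac1{2J}$. The measure space is $\{0,1\}^G$, with independent bits $\xi_e$ equal to $1$ with probability $\gamma$. For $e$ in round $t$ of phase $j$, let
$$A_e=\{\xi:\ \xi_e=1,\text{ and }\xi_r=0\text{ for the keys }r\text{ of the earlier rounds of phase }j\}.$$
This set has measure $a_t=\gamma(1-\gamma)^{t-1}$. Put $c(e)=(1-j\gamma)a_t$.

The keys of phase $j$ cover disjoint sets of total measure $\sigma=1-(1-\gamma)^T$, at total cost $(1-j\gamma)\sigma$. So Lemma 7 applies with $\lambda=\sigma\gamma^2/4$.

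The identity of a key affects only later rounds. After $k$ acceptances in a round, the next marginal value in that round is at most $a_t(1-\gamma)^k$, while the cost is at least $a_t/2$. Hence at most $\lceil1/\gamma\rceil$ elements are accepted per round. By Lemma 5, the probability of accepting a key tends to $0$ as $M\to\infty$. Also, $W\le1$ always.

Suppose that no key is accepted. Let $e$ be accepted in round $t$ of phase $j$, and write $v=f(S)$ and $\Delta=f_S(e)\le\gamma$. The event that $\xi$ is covered by $S$ does not depend on $\xi_e$, and it is non-increasing in the key bits. Conditioning on $A_e$ can therefore only increase its probability, so $\Delta\le a_t(1-v)$. Consequently,
$$0<\mathrm{gain}(e)\le\Delta\,\frac{j\gamma-v}{1-v}.$$
This forces $v<J\gamma$, and so
$$\frac{\mathrm{gain}(e)}{j^2}\le\frac{\gamma^2}{1-J\gamma}\cdot\frac\Delta\gamma\,\chi\Big(\frac v\gamma\Big).$$
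The terms $\frac\Delta\gamma\chi(\frac v\gamma)$ form a left Riemann sum of $\chi$ with steps at most $1$. Since $\chi$ decreases from $1$ to $0$, they total at most $1+\int_0^\infty\chi$. By (8) and Lemma 7, letting $M\to\infty$ yields
$$\frac{K\sigma}2(H_J-1)\le\frac{2+H_J/4}{1-J\gamma}.$$
Let $T\to\infty$, then $\gamma\to0$, and finally $J\to\infty$. We get $K\le\frac12$. □

Lemmas 8 and 9 together give the following theorem.

**Theorem 5** *The largest $K$ for which an online algorithm is $K$-universal on coverage functions is $\frac12$.*

## 6 Conclusions

In this paper, we study how much an online algorithm for $f-c$ loses when the scale of the costs cannot be tuned to the instance. For one prescribed trade-off, the deterministic threshold rule is optimal even among randomized algorithms. For all trade-offs at once, exactly $\frac14$ of the tuned guarantee can be retained in general, and exactly $\frac12$ for coverage functions. Under $\varepsilon$-multiplicative noise, Algorithm 1 keeps its guarantee with $f(O)$ multiplied by $\frac{1-\varepsilon}{1+\varepsilon+9\varepsilon n}$. We do not claim that this dependence on $\varepsilon$ is optimal.

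Theorem 4 uses the fact that universality is required against every set $O$. If it is required only against $S^*$, Theorem 1 still gives $\frac14$, and we leave the best constant for that weaker requirement open.
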